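\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\dirac}{\mathbf{d}}
\newcommand{\BRel}{\mathbf{BRel}(\mathbf{Meas})}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Composition Laws and Uniqueness of Witness-Free Liftings for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
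Sato's witness-free lifting of the sub-Giry monad is graded by the basic composition law of $(\varepsilon,\delta)$-differential privacy. We extend it to every privacy notion given by a closed convex set of privacy loss distributions that is stable under post-processing and admits equal distributions. A composition law between such notions holds for arbitrary relations on arbitrary measurable spaces if and only if it holds for equality on finite sets. In particular, Sato's symmetric lifting satisfies the optimal composition theorem for probability kernels, and we determine its exact law for subprobability kernels. For $(\varepsilon,\delta)$-, $f$-, R\'enyi and concentrated differential privacy, our lifting is the greatest graded lifting that describes the notion. It is the only one that also contains the exact witness-free lifting of probability measures, admits the frame rule and is closed under increasing limits.
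\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} bounds the change in the output distribution of a program when one input record changes. Its composition laws bound the privacy of a program in terms of its parts. The basic law adds the parameters $\varepsilon$ and $\delta$. Much better bounds come from advanced and optimal composition \cite{DRV,KOV,MV}, and from R\'enyi, concentrated and $f$-differential privacy \cite{Mironov,BS,BDRS,DRS}.

These laws assume that both runs pass the \emph{same} value from one part to the next. In approximate relational Hoare logic (apRHL) \cite{BKOZ}, the two intermediate memories are only \emph{related} by an assertion. The logic therefore needs composition laws for a lifting of relations to distributions. Sato \cite{Sato} defined such a lifting by inequalities between the probabilities of events. It applies to every relation between measurable spaces, and he proved that it satisfies the basic law.

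Stronger laws have been obtained through \emph{witnesses}, that is, pairs of distributions on the relation. Discrete apRHL has a rule for advanced composition \cite{BFGGHS}. Barthe, Espitau, Hsu, Sato and Strub \cite{BEHSS} asked whether Sato's lifting obeys the same composition principles as liftings with witnesses, and treated the discrete case by constructing witnesses for it. Zhou, Zhao, Chan and Shi \cite{ZZCS} use witnesses to compose differentially oblivious algorithms. Chan and Xue \cite{CX} show that on a finite relation one pair of witnesses is optimal for all data-processing divergences, and Chan \cite{Chan} studies this problem for measurable relations on standard Borel spaces. For continuous distributions, however, witnesses may not exist, and composing them requires a measurable selection. Span liftings \cite{SBGHK} make that selection part of every arrow. Sato and Katsumata \cite{SK} avoid witnesses by a codensity construction. It produces a separate lifting for each divergence, defined by quantifying over all continuations of the computation.

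In this paper we show that Sato's inequalities alone support the stronger laws, with no assumption on the spaces or the relations.

\subsection{Contributions}

We attach a \emph{loss measure} to any two subprobability measures and any relation between their spaces. A \emph{privacy class} is a closed, convex, downward closed set of loss measures that contains the loss measure of two equal distributions. Each class $C$ defines a lifting $\G^C$, and Sato's liftings are instances. Our results are as follows.
\begin{itemize}
\item A composition law between privacy classes holds for all relations if and only if it holds for equality on finite sets (Theorem~\ref{thm:transfer}). This gives graded liftings for all the notions named above (Theorem~\ref{thm:graded}). It also gives the exact composition laws of Sato's symmetric lifting, both for probability and for subprobability kernels (Corollary~\ref{cor:exact}).
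\item Every graded family $\G^{C_m}$ is the least \emph{regular} graded lifting that describes its privacy notion (Theorem~\ref{thm:least}). Regularity asks for the exact lifting of probability measures at the unit grade, the frame rule and closure under increasing limits.
\item For $(\varepsilon,\delta)$-, $f$-, R\'enyi and concentrated differential privacy, it is also the greatest graded lifting that describes the notion (Theorem~\ref{thm:greatest}). So it is the unique regular one, and it is a closed form of the codensity lifting.
\end{itemize}
We then derive proof rules for the continuous apRHL, including a rule for unbounded loops with adaptive budgets.

\subsection{Preliminaries}

\paragraph{Relations between measurable spaces.}
An object of $\BRel$ consists of measurable spaces $X,Y$ and any subset $\Phi\subseteq X\times Y$. An arrow $(f_1,f_2)\colon\Phi\to\Psi$ is a pair of measurable maps that sends $\Phi$ into $\Psi$. We write $\Phi^\op$ for the converse relation and $\Eq_Z$ for equality on $Z$. Finite spaces are discrete. A \emph{test} for $\Phi$ is a pair of measurable sets $A\subseteq X$, $B\subseteq Y$ such that $x\in A$ and $(x,y)\in\Phi$ imply $y\in B$.

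\paragraph{The sub-Giry monad.}
The space $\G X$ consists of the subprobability measures on $X$. We write $|\nu|$ for total mass and $\dirac_x$ for a Dirac measure, and we identify $\G1$ with $[0,1]$. A \emph{kernel} is a measurable map $k\colon X\to\G Y$, and $k^\sharp\nu=\int k\,d\nu$. A kernel is \emph{lossless} if all its values are probability measures.

\paragraph{Graded liftings.}
Let $M$ be a preordered monoid. An \emph{$M$-graded lifting} \cite{Katsumata,Sato} assigns relations $L_m\Phi\subseteq\G X\times\G Y$ to each object $\Phi$ so that:
\begin{enumerate}
\item[(L1)] $m\le n$ implies $L_m\Phi\subseteq L_n\Phi$;
\item[(L2)] $(x,y)\in\Phi$ implies $(\dirac_x,\dirac_y)\in L_1\Phi$;
\item[(L3)] $(\nu_1,\nu_2)\in L_m\Phi$ and $(k_1,k_2)\colon\Phi\to L_n\Psi$ imply $(k_1^\sharp\nu_1,k_2^\sharp\nu_2)\in L_{mn}\Psi$.
\end{enumerate}
This is the Kleisli form of a graded monad on $\BRel$ that lifts $\G\times\G$. By (L2) and (L3), each $L_m$ is a functor.

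\paragraph{Differential privacy.}
For $\gamma>0$, put
\[
\Delta^\gamma_\Phi(\nu_1,\nu_2)=\sup\{\nu_1(A)-\gamma\nu_2(B)\mid (A,B)\text{ is a test for }\Phi\}.
\]
For $\gamma\ge1$ and $\delta\ge0$, Sato's lifting $\G^{(\gamma,\delta)}\Phi$ consists of the pairs with $\Delta^\gamma_\Phi\le\delta$. We call $\G^{(1,0)}$ the \emph{exact} lifting. The symmetric lifting is
\[
\overline{\G^{(\gamma,\delta)}}\Phi=\G^{(\gamma,\delta)}\Phi\cap(\G^{(\gamma,\delta)}\Phi^\op)^\op.
\]
Both families are graded liftings for the product $(\gamma\gamma',\delta+\delta')$, and at equality they describe $(\log\gamma,\delta)$-differential privacy \cite[Section 2.2]{Sato}.

\section{Graded Monads for Privacy Classes}

\subsection{Privacy Classes}\label{sec:classes}

Let $\cF$ be the cone of convex, positively homogeneous, Lipschitz functions $\psi\colon[0,\infty)^2\to[0,\infty)$. It contains the coordinates $p,q$ and the functions $h_\gamma(p,q)=(p-\gamma q)_+$. For a finite measure $\omega$ on $[0,1]$, write
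\[
\omega[\psi]=\int\psi(t,1-t)\,\omega(dt).
\]
These numbers determine $\omega$, because every $C^2$ function on $[0,1]$ is a difference of two functions of the form $\psi(t,1-t)$. Define
\[
\bS=\{\omega\mid\omega[p]\le1,\ \omega[q]\le1\},\qquad
\bP=\{\omega\mid\omega[p]=\omega[q]=1\}.
\]
Both sets are convex and weakly compact. We write $\omega\preceq\omega'$ if $\omega[\psi]\le\omega'[\psi]$ for all $\psi\in\cF$. Put $\iota=2\dirac_{1/2}$, so that $\iota[\psi]=\psi(1,1)$. By Jensen's inequality, $\iota\preceq\omega$ for all $\omega\in\bP$.

For $P,Q\in\G Z$, the \emph{loss measure} $\Lambda(P,Q)\in\bS$ is the image of $P+Q$ under $dP/d(P+Q)$. This is Blackwell's standard measure \cite{Blackwell}, and $\log(t/(1-t))$ is the privacy loss. If $Z$ is finite, then
\begin{equation}\label{eq:finite}
\Lambda(P,Q)[\psi]=\sum_{z\in Z}\psi(P(z),Q(z)).
\end{equation}
Every $\omega\in\bS$ is the loss measure of the pair $(t\omega,(1-t)\omega)$.

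\begin{definition}
A \emph{privacy class} is a closed convex set $C\subseteq\bS$ that contains $\iota$ and is downward closed for $\preceq$. We put $\sigma_C(\psi)=\sup_{\omega\in C}\omega[\psi]$.
\end{definition}

Downward closure expresses post-processing, since applying one kernel to both $P$ and $Q$ lowers $\Lambda(P,Q)$. Convexity expresses that a public random choice among private mechanisms is private. Let $C^\op$ be the image of $C$ under $t\mapsto1-t$, which exchanges $P$ and $Q$. The \emph{symmetrisation} $\overline C=C\cap C^\op$ is again a privacy class.

\begin{lemma}\label{lem:sep}
Let $C$ be a privacy class. A measure $\omega\in\bS$ lies in $C$ if and only if $\omega[\psi]\le\sigma_C(\psi)$ for all $\psi\in\cF$.
\end{lemma}

The proof is in the appendix. We use three families of privacy classes.

\paragraph{Approximate differential privacy.}
For $\gamma\ge1$ and $\delta\ge0$, let $\DP_{\gamma,\delta}=\{\omega\mid\omega[h_\gamma]\le\delta\}$.

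\paragraph{$f$-differential privacy \cite{DRS}.}
For $E\in\bP$, let
\[
\sF_E=\{\omega\mid\omega[h_\gamma]\le E[h_\gamma]\text{ for all }\gamma>0\}.
\]
The set $\bP$ is an ordered commutative monoid with unit $\iota$ and product
\[
(EE')[\psi]=\iint\psi\bigl(tt',(1-t)(1-t')\bigr)\,E(dt)\,E'(dt').
\]
Thus $\Lambda(P,Q)\Lambda(P',Q')=\Lambda(P\otimes P',Q\otimes Q')$. This is the monoid of trade-off functions under the tensor product.

For $\delta\le1$, let $E_{\gamma,\delta}$ be the loss measure of
\begin{equation}\label{eq:three}
P=(\delta,\ 1-\delta,\ 0),\qquad Q=\bigl(0,\ (1-\delta)/\gamma,\ 1-(1-\delta)/\gamma\bigr).
\end{equation}
For every $\omega\in\bS$, the function $\lambda\mapsto\omega[h_\lambda]$ is convex, nonincreasing and at most $1$. The greatest such function with value at most $\delta$ at $\gamma$ is $E_{\gamma,\delta}[h_\lambda]=\delta+(1-\delta)(1-\lambda/\gamma)_+$. Hence
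\begin{equation}\label{eq:DPF}
\DP_{\gamma,\delta}=\sF_{E_{\gamma,\delta}}.
\end{equation}

\paragraph{R\'enyi and concentrated differential privacy.}
For $\beta>1$, put
\[
H_\beta(p,q)=p^\beta q^{1-\beta}=\beta(\beta-1)\int_0^\infty\gamma^{\beta-2}h_\gamma(p,q)\,d\gamma,
\]
where the integral gives the values on the axes. Truncating the integral shows that $H_\beta$ is an increasing limit of members of $\cF$. Fix a nonempty set $S\subseteq(1,\infty)$ of orders. For $\xi,\rho\ge0$, we obtain the privacy class
\[
\sR_{\xi,\rho}=\{\omega\mid\omega[H_\beta]\le e^{(\beta-1)(\xi+\rho\beta)}\text{ for all }\beta\in S\}.
\]
We index these classes by the additive monoid $[0,\infty)^2$ or by its submonoid $\xi=0$. A singleton $S$ gives R\'enyi differential privacy \cite{Mironov}. The set $(1,\infty)$ gives the zero-concentrated notion \cite{BS}, and a bounded interval $(1,\beta_0)$ gives the truncated one \cite{BDRS}.

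\subsection{The Loss Measure of a Relation}

Fix an object $\Phi\subseteq X\times Y$ and measures $\nu_1\in\G X$, $\nu_2\in\G Y$. We first find a substitute for the density $dP/d(P+Q)$.

\begin{lemma}\label{lem:w}
There are measurable $w_1\colon X\to[0,1]$ and $w_2\colon Y\to[0,1]$ such that $w_1(x)\le w_2(y)$ for all $(x,y)\in\Phi$, and
\begin{equation}\label{eq:w}
\int_A(1-w_1)\,\theta(w_1)\,d\nu_1\le\int_Bw_2\,\theta(w_2)\,d\nu_2
\end{equation}
for every test $(A,B)$ and every Borel $\theta\colon[0,1]\to[0,\infty)$. Equality holds for the test $(X,Y)$.
\end{lemma}

\begin{proof}
Give the disjoint union $X+Y$ the measure $\nu_1+\nu_2$. Call a bounded measurable function $w$ on it \emph{increasing} if $w(x)\le w(y)$ for all $(x,y)\in\Phi$. The classes in $L^2$ that have an increasing $[0,1]$-valued representative form a nonempty convex set. This set is closed: pass to a subsequence that converges almost everywhere, and take its pointwise upper limit.

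Let $w=(w_1,w_2)$ be such a representative of the point nearest to the indicator $1_X$. Clipping to $[0,1]$ keeps a function increasing and does not move it away from $1_X$. So $w$ is nearest among all increasing functions.

Let $\theta\ge0$ be Lipschitz, and let $g=1_{A+B}$, which is increasing. For small $\zeta>0$, the map $(a,b)\mapsto a+\zeta\theta(a)b$ is nondecreasing in both arguments on $[0,1]^2$. Hence $w+\zeta\theta(w)g$ is increasing. Minimality gives $\langle1_X-w,\theta(w)g\rangle\le0$, which is \eqref{eq:w}. For $g=1$ we may also use small $\zeta<0$, and this gives equality. The two sides of \eqref{eq:w} integrate $\theta$ against finite Borel measures on $[0,1]$, so the conclusions extend to all Borel $\theta\ge0$.
\end{proof}

This construction is Brunk's conditional expectation given a $\sigma$-lattice \cite{Brunk}, and $w$ plays the role of the Huber--Strassen derivative \cite{HS}. On finite relations it corresponds to the density decomposition used in \cite{CX}. We use $w$ directly and do not construct witnesses from it.

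Define
\[
\Lambda_\Phi(\nu_1,\nu_2)=(w_1)_*\nu_1+(w_2)_*\nu_2,
\]
and abbreviate it by $\Lambda$. The equality case of \eqref{eq:w} says that
\begin{equation}\label{eq:marg}
(w_1)_*\nu_1=t\Lambda,\qquad(w_2)_*\nu_2=(1-t)\Lambda.
\end{equation}
So $\Lambda[p]=|\nu_1|$, $\Lambda[q]=|\nu_2|$ and $\Lambda\in\bS$. Also $w_1>0$ holds $\nu_1$-almost everywhere, and $w_2<1$ holds $\nu_2$-almost everywhere. We put $\ell=(1-w_1)/w_1$, and $\ell=0$ where $w_1=0$.

For $\psi\in\cF$, call bounded measurable functions $u\colon X\to\mathbb R$ and $v\colon Y\to\mathbb R$ \emph{$\psi$-admissible for $\Phi$} if $u\le\psi(1,0)$, $v\le\psi(0,1)$, and
\[
p\,u(x)+q\,v(y)\le\psi(p,q)\qquad\text{for all }(x,y)\in\Phi\text{ and }p,q\ge0.
\]
The next formula is a relational version of the dual representation of $f$-divergences \cite{NWJ}. The passage from tests to functions through level sets is the one used in \cite{KS,Sato}.

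\begin{proposition}\label{prop:dual}
For every $\psi\in\cF$,
\[
\Lambda_\Phi(\nu_1,\nu_2)[\psi]=\max\Bigl\{\int u\,d\nu_1+\int v\,d\nu_2\Bigm|(u,v)\text{ is $\psi$-admissible for }\Phi\Bigr\}.
\]
In particular, $\Lambda_\Phi(\nu_1,\nu_2)$ does not depend on the choice of $w$ in Lemma~\ref{lem:w}.
\end{proposition}

\begin{proof}
($\le$) For $s\in[0,1]$, let $t\mapsto a(s)t+b(s)(1-t)$ be a supporting line at $s$ of the convex function $\psi(t,1-t)$. We use a one-sided derivative as the slope, so that $a$ and $b$ are bounded. By homogeneity, $p\,a(s)+q\,b(s)\le\psi(p,q)$ for all $p,q\ge0$.

For $s<s'$, the line at $s'$ minus the line at $s$ is nonpositive at $s$ and nonnegative at $s'$. It is therefore nonpositive at $0$ and nonnegative at $1$. So $a$ is nondecreasing and $b$ is nonincreasing.

Put $u=a(w_1)$ and $v=b(w_2)$. On $\Phi$ we have $v(y)\le b(w_1(x))$, so this pair is admissible. By \eqref{eq:marg}, its value is $\int(a(t)t+b(t)(1-t))\,d\Lambda=\Lambda[\psi]$.

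($\ge$) Let $(u,v)$ be admissible. Put $K=\psi(0,1)$ and
\[
g(x)=\inf_{p\ge0}\bigl(\psi(p,1)-p\,u(x)\bigr)\in[-\infty,K].
\]
Rational $p$ suffice in the infimum, so $g$ is measurable. We have $v(y)\le g(x)$ on $\Phi$. Hence $(\{K-g>s\},\{K-v>s\})$ is a test for each $s>0$.

Inequality \eqref{eq:w} with $\theta(t)=1/t$ and $\theta(0)=0$ gives $\int_A\ell\,d\nu_1\le\nu_2(B)$ for every test. Integrating over $s$, with the convention $0\cdot\infty=0$, we obtain
\[
\int(K-g)\,\ell\,d\nu_1\le\int(K-v)\,d\nu_2.
\]
Moreover $u+\ell g\le\psi(1,\ell)$. Where $\ell>0$ this follows by taking $p=1/\ell$, and where $\ell=0$ it is the bound $u\le\psi(1,0)$. Therefore
\begin{align*}
\int u\,d\nu_1+\int v\,d\nu_2
&\le\int\psi(1,\ell)\,d\nu_1+K\Bigl(|\nu_2|-\int\ell\,d\nu_1\Bigr)\\
&=\int_{(0,1]}\psi(t,1-t)\,d\Lambda+K\Lambda(\{0\})=\Lambda[\psi],
\end{align*}
where the first equality uses \eqref{eq:marg}.
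\end{proof}

\begin{corollary}\label{cor:basic}
\begin{enumerate}
\item[(i)] $\Lambda_\Phi(\nu_1,\nu_2)[h_\gamma]=\Delta^\gamma_\Phi(\nu_1,\nu_2)$ for all $\gamma>0$.
\item[(ii)] $\Lambda_{\Eq_Z}(P,Q)=\Lambda(P,Q)$.
\item[(iii)] $\Lambda_{\Phi^\op}(\nu_2,\nu_1)$ is the image of $\Lambda_\Phi(\nu_1,\nu_2)$ under $t\mapsto1-t$.
\item[(iv)] If probability measures satisfy $(\nu_1,\nu_2)\in\G^{(1,0)}\Phi$, then $\Lambda_\Phi(\nu_1,\nu_2)=\iota$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For every test, $(1_A,-\gamma1_B)$ is $h_\gamma$-admissible. By \eqref{eq:marg}, the test $(\{w_1\ge s\},\{w_2\ge s\})$ with $s=\gamma/(1+\gamma)$ attains $\Lambda[h_\gamma]$.
(ii) The choice $w_1=w_2=dP/d(P+Q)$ satisfies Lemma~\ref{lem:w}.
(iii) The formula of Proposition~\ref{prop:dual} is symmetric in the two sides.
(iv) By (i), $\Lambda[h_1]=0$, so $\Lambda$ is carried by $[0,1/2]$. Now $\Lambda[p]=\Lambda[q]=1$ forces $\Lambda=\iota$.
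\end{proof}

\begin{definition}
For a privacy class $C$, let
\[
\G^C\Phi=\{(\nu_1,\nu_2)\mid\Lambda_\Phi(\nu_1,\nu_2)\in C\}.
\]
\end{definition}

By Corollary~\ref{cor:basic}, the classes $\DP_{\gamma,\delta}$ and $\overline{\DP_{\gamma,\delta}}$ give Sato's two liftings. The other examples can also be written with his inequalities. The class $\sF_E$ asks that $\Delta^\gamma_\Phi\le E[h_\gamma]$ for all $\gamma>0$. The class $\sR_{\xi,\rho}$ asks that
\begin{equation}\label{eq:renyi}
\beta(\beta-1)\int_0^\infty\gamma^{\beta-2}\,\Delta^\gamma_\Phi(\nu_1,\nu_2)\,d\gamma\le e^{(\beta-1)(\xi+\rho\beta)}\qquad(\beta\in S).
\end{equation}

\subsection{Composition Laws}\label{sec:comp}

A \emph{$(C_1,\dots,C_n)$-chain} consists of objects $\Phi_0,\dots,\Phi_n$ and arrows
\[
(k^i_1,k^i_2)\colon\Phi_{i-1}\to\G^{C_i}\Phi_i\qquad(1\le i\le n).
\]
It \emph{has class $D$} if its two Kleisli composites form an arrow $\Phi_0\to\G^D\Phi_n$. It is \emph{lossless} if all its kernels are. It is \emph{finite} if every $\Phi_i$ is equality on a finite space. Finite chains are the usual adaptive compositions, since a state may record the history.

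For $C\subseteq\bS$ containing $\iota$, define
\[
(T_C\psi)(p,q)=\sup_{\omega\in C}\int\psi\bigl(pt,q(1-t)\bigr)\,\omega(dt).
\]
This function is convex and homogeneous. It is Lipschitz because $\omega[p],\omega[q]\le1$, and it is at least $\psi$ because $\iota\in C$. So $T_C$ maps $\cF$ to $\cF$. Recursions of this kind describe adaptive composition at equality; see \cite{DDR}.

\begin{theorem}\label{thm:transfer}
For privacy classes $C_1,\dots,C_n,D$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $(C_1,\dots,C_n)$-chain has class $D$.
\item[(b)] Every finite $(C_1,\dots,C_n)$-chain has class $D$.
\item[(c)] $(T_{C_1}\cdots T_{C_n}\psi)(1,1)\le\sigma_D(\psi)$ for all $\psi\in\cF$.
\end{enumerate}
The equivalence remains true if (a) and (b) are restricted to lossless chains and each $C_i$ in (c) is replaced by $C_i\cap\bP$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). For $\psi\in\cF$, put $\psi_n=\psi$ and $\psi_{i-1}=T_{C_i}\psi_i$.

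\emph{(c) implies (a).} Consider a chain, and let $(u_n,v_n)$ be $\psi_n$-admissible for $\Phi_n$. Define bounded measurable functions by
\[
u_{i-1}(x)=\int u_i\,dk^i_1(x),\qquad v_{i-1}(y)=\int v_i\,dk^i_2(y).
\]
We show by downward induction that $(u_i,v_i)$ is $\psi_i$-admissible for $\Phi_i$. Since $\psi_i\ge0$, we have $u_{i-1}\le\psi_i(1,0)\le\psi_{i-1}(1,0)$ everywhere, and likewise $v_{i-1}\le\psi_{i-1}(0,1)$.

Take $(x,y)\in\Phi_{i-1}$ and $p,q\ge0$. The pair $(pu_i,qv_i)$ is admissible for the function $(a,b)\mapsto\psi_i(pa,qb)$, which lies in $\cF$. The measure $\omega=\Lambda_{\Phi_i}(k^i_1(x),k^i_2(y))$ lies in $C_i$. Proposition~\ref{prop:dual} gives
\[
p\,u_{i-1}(x)+q\,v_{i-1}(y)\le\int\psi_i\bigl(pt,q(1-t)\bigr)\,\omega(dt)\le\psi_{i-1}(p,q).
\]
This completes the induction. Although $\omega$ depends on $(x,y)$, we never integrate over that pair, so no measurability in $(x,y)$ is needed.

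Now fix $(x,y)\in\Phi_0$, and let $(\nu_1,\nu_2)$ be the output of the two composites. Choose $(u_n,v_n)$ to attain the maximum in Proposition~\ref{prop:dual} for this output. Then
\[
\Lambda_{\Phi_n}(\nu_1,\nu_2)[\psi]=u_0(x)+v_0(y)\le\psi_0(1,1)\le\sigma_D(\psi).
\]
This holds for all $\psi$, so Lemma~\ref{lem:sep} gives $\Lambda_{\Phi_n}(\nu_1,\nu_2)\in D$.

\emph{(b) implies (c).} Finitely supported measures are dense in $C_i$. Indeed, cut $[0,1]$ into short intervals and move the mass of each to its barycentre. This preserves $\omega[p]$ and $\omega[q]$, and it lowers $\omega$ for $\preceq$ by Jensen's inequality.

Fix $\psi$ and $\zeta>0$. We build finite spaces $Z_i$ and measures $P_i,Q_i$ on them, starting with unit masses on $Z_0=1$. For each $z\in Z_{i-1}$, choose a finitely supported $\omega_z\in C_i$ that nearly attains the supremum defining $\psi_{i-1}(P_{i-1}(z),Q_{i-1}(z))$. We choose them so that the errors sum to at most $\zeta$. Let $Z_i$ consist of the pairs $(z,t)$ with $\omega_z(\{t\})>0$, and put
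\[
k^i_1(z)=\sum_tt\,\omega_z(\{t\})\,\dirac_{(z,t)},\qquad
k^i_2(z)=\sum_t(1-t)\,\omega_z(\{t\})\,\dirac_{(z,t)}.
\]
Then $\Lambda(k^i_1(z),k^i_2(z))=\omega_z$, so these kernels form a finite chain. Let $P_i=(k^i_1)^\sharp P_{i-1}$ and $Q_i=(k^i_2)^\sharp Q_{i-1}$. By \eqref{eq:finite} and homogeneity,
\[
\Lambda(P_i,Q_i)[\psi_i]\ge\Lambda(P_{i-1},Q_{i-1})[\psi_{i-1}]-\zeta.
\]
Hence $\psi_0(1,1)-n\zeta\le\Lambda(P_n,Q_n)[\psi]\le\sigma_D(\psi)$. Let $\zeta\to0$.

For the lossless version, note that a loss measure lies in $\bP$ exactly when both measures have mass one. The discretisation above preserves $\bP$. So both arguments apply with $C_i\cap\bP$.
\end{proof}

The classes in the theorem may come from different privacy notions. The case $n=1$ transfers conversions, such as those from R\'enyi to approximate differential privacy. For equality alone, a passage from finite to measurable spaces was proved in \cite[Theorem 4.6]{SBGHK}, under continuity and approximability assumptions on the divergence.

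\begin{remark}
Closedness cannot be dropped. Let $C=\{\omega\mid\omega[h_1]<1/2\}$. Every finite $(\DP_{1,0},C)$-chain has class $C$. Let $\nu$ be Lebesgue measure on $[0,1]$, and let $\Phi$ be the strict order $<$. A test with $A\ne\emptyset$ has $B\supseteq(\inf A,1]$, so $(\nu,\nu)\in\G^{(1,0)}\Phi$. The kernels $k_1(x)=(1+x)/2$ and $k_2(y)=y/2$ into $\G1$ satisfy $k_1(x)-k_2(y)<1/2$ on $\Phi$. Yet $k_1^\sharp\nu-k_2^\sharp\nu=1/2$.

No coupling of $\nu$ with itself is carried by $\Phi$, since both coordinates have the same mean. So Theorem~\ref{thm:transfer} covers pairs that have no witnesses at their grade, even for a Borel relation.
\end{remark}

\begin{definition}
A \emph{privacy grading} over $M$ is a monotone family $(C_m)_{m\in M}$ of privacy classes such that every finite $(C_m,C_n)$-chain has class $C_{mn}$.
\end{definition}

\begin{theorem}\label{thm:graded}
Let $(C_m)_{m\in M}$ be a monotone family of privacy classes.
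\begin{enumerate}
\item[(i)] The family $(\G^{C_m})_{m\in M}$ is an $M$-graded lifting if and only if $(C_m)$ is a privacy grading.
\item[(ii)] Let $\mathrm{Adj}$ be a relation on $X$ and let $c\colon X\to\G Z$ be a kernel. Then $\Lambda(c(x),c(y))\in C_m$ for all $(x,y)\in\mathrm{Adj}$ if and only if $(c,c)$ is an arrow $\mathrm{Adj}\to\G^{C_m}\Eq_Z$.
\item[(iii)] The families $\DP$, $\sF$, $\sR$ and their symmetrisations are privacy gradings.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Condition (L1) is monotonicity. Condition (L2) follows from Corollary~\ref{cor:basic}(iv), because related Dirac measures lie in the exact lifting. Condition (L3) says that every $(C_m,C_n)$-chain has class $C_{mn}$, as one sees by taking $\Phi_0=\Eq_1$. Now apply Theorem~\ref{thm:transfer}. Part (ii) is Corollary~\ref{cor:basic}(ii). Part (iii) restates known composition theorems on finite sets. We check it for subprobability measures in the appendix.
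\end{proof}

For $\DP$ and $\overline{\DP}$, this recovers the main results of \cite[Section 2.2]{Sato}. We can now replace the law $(\gamma\gamma',\delta+\delta')$ of that paper by exact laws.

\begin{corollary}\label{cor:exact}
Let $\gamma,\gamma_i\ge1$ and $\delta,\delta_i\in[0,1]$ for $1\le i\le n$. Put $\pi=\prod_i(1-\delta_i)$, $\Gamma=\prod_i\gamma_i$ and $\Gamma_I=\prod_{i\in I}\gamma_i$. Consider chains of arrows $\Phi_{i-1}\to\overline{\G^{(\gamma_i,\delta_i)}}\Phi_i$ between arbitrary objects.
\begin{enumerate}
\item[(i)] All such chains compose to arrows $\Phi_0\to\overline{\G^{(\gamma,\delta)}}\Phi_n$ if and only if
\[
\delta\ge1-\pi\min(1,\gamma/\Gamma).
\]
\item[(ii)] All such lossless chains do so if and only if
\[
\delta\ge1-\pi+\frac{\pi}{\prod_i(1+\gamma_i)}\sum_{I\subseteq\{1,\dots,n\}}\bigl(\Gamma_I-\gamma\Gamma/\Gamma_I\bigr)_+.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
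(i) By \eqref{eq:DPF} and Theorem~\ref{thm:graded}, the chain has class $\sF_E$, where $E=\prod_iE_{\gamma_i,\delta_i}$. So does the opposite chain. From \eqref{eq:three} we compute $E[h_\gamma]=1-\pi+\pi(1-\gamma/\Gamma)_+$, which is the stated bound.

For necessity, take the pairs $(P_i,Q_i)$ of \eqref{eq:three} and delete the mass of $Q_i$ at the third point. Then $Q_i\le P_i$, so the pair lies in $\overline{\G^{(\gamma_i,\delta_i)}}\Eq$. The chain that appends an independent sample from each pair attains $E[h_\gamma]$.

(ii) We use the extremal pair of \cite{KOV}. Let
\[
P_i=\Bigl(\delta_i,\ \frac{(1-\delta_i)\gamma_i}{1+\gamma_i},\ \frac{1-\delta_i}{1+\gamma_i},\ 0\Bigr),
\]
let $Q_i$ be its reversal, and let $E_i=\Lambda(P_i,Q_i)$. The function $\lambda\mapsto E_i[h_\lambda]$ takes the values $1$, $1-(1-\delta_i)/\gamma_i$ and $\delta_i$ at the points $0$, $1/\gamma_i$ and $\gamma_i$. It is affine between these points and constant afterwards.

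Let $\omega\in\bP\cap\overline{\DP_{\gamma_i,\delta_i}}$. The identity $(q-\gamma_ip)_+=q-\gamma_ip+\gamma_ih_{1/\gamma_i}$ gives $\omega[h_{1/\gamma_i}]\le1-(1-\delta_i)/\gamma_i$. Also $\omega[h_{\gamma_i}]\le\delta_i$. Convexity and monotonicity in $\lambda$ now give $\omega\in\sF_{E_i}$.

So a lossless chain and its opposite both have class $\sF_{E_1\cdots E_n}$. By \eqref{eq:finite}, the stated bound is $(E_1\cdots E_n)[h_\gamma]$. Independent samples from the pairs $(P_i,Q_i)$ attain it.
\end{proof}

At equality, (ii) is the optimal composition theorem of \cite{KOV,MV}. The corollary shows that it holds unchanged for all relations, which answers the question from \cite{BEHSS} for general measurable spaces. Part (i) shows that some termination assumption is necessary. Without one, $\delta<1/2$ forces $\gamma>\Gamma/2$, so advanced composition fails.

\section{Uniqueness of the Lifting}

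A privacy notion prescribes a lifting only at equality. We now ask how far it determines the lifting at other relations.

\subsection{The Least Regular Lifting}\label{sec:least}

\begin{definition}
A graded lifting $L$ is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $L_1\Phi$ contains every pair of probability measures in $\G^{(1,0)}\Phi$.
\item[(R2)] If $(\nu_1,\nu_2)\in L_m\Phi$, and measurable sets $A_0,B_0$ carry $\nu_1,\nu_2$, then $(\nu_1,\nu_2)\in L_m(\Phi\cap(A_0\times B_0))$.
\item[(R3)] $L_m\Phi$ is closed under suprema of increasing sequences of pairs.
\end{enumerate}
\end{definition}

Condition (R1) says that exact reasoning has no privacy cost. Condition (R2) is the semantic content of the frame rule of \cite{Sato}. Condition (R3) allows us to pass from the finite unfoldings of a loop to the loop.

\begin{theorem}\label{thm:least}
For every privacy grading $(C_m)$, the lifting $(\G^{C_m})$ is regular. Let $L$ be a regular $M$-graded lifting such that $\G^{C_m}\Eq_Z\subseteq L_m\Eq_Z$ for all $m$ and all finite $Z$. Then $\G^{C_m}\Phi\subseteq L_m\Phi$ for all $m$ and all objects $\Phi$.
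\end{theorem}

\begin{proof}
Regularity is checked in the appendix. For the second claim, suppose that $\Lambda=\Lambda_\Phi(\nu_1,\nu_2)\in C_m$, and take $w$ from Lemma~\ref{lem:w}. We approximate $(\nu_1,\nu_2)$ from below by a private choice from a finite set, followed by an exact step.

Fix $N\ge1$ and put $b=2^{4^{-N}}$. Let $J$ be the set of those intervals
\[
\{t\in(0,1)\mid b^{j-1}<(1-t)/t\le b^j\}\qquad(j\in\mathbb Z,\ -N4^N<j\le N4^N)
\]
that have positive $\Lambda$-measure. Let $Z=J\cup\{\{0\},\{1\}\}$. For $I\in Z$, put $X_I=w_1^{-1}(I)$, $Y_I=w_2^{-1}(I)$ and
\[
P(I)=b^{-2}\nu_1(X_I),\qquad Q(I)=b^{-2}\nu_2(Y_I).
\]
By \eqref{eq:marg}, $(P(I),Q(I))=b^{-2}\int_I(t,1-t)\,d\Lambda$. Jensen's inequality and $\psi\ge0$ give $\Lambda(P,Q)\preceq\Lambda$. Hence $(P,Q)\in L_m\Eq_Z$. Since $P(\{0\})=Q(\{1\})=0$, condition (R2) gives $(P,Q)\in L_m\Theta$, where $\Theta=\{(I,I)\mid I\in J\}\subseteq Z\times Z$.

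For $I\in J$, define
\[
k_1(I)=\frac{\ell\cdot\nu_1|_{X_I}}{\nu_2(Y_I)},\qquad k_2(I)=\frac{\nu_2|_{Y_I}}{\nu_2(Y_I)}.
\]
Apply \eqref{eq:w} with $\theta(t)=1/t$ on $I$ and $\theta=0$ elsewhere. It shows that these are probability measures and that they lie in $\G^{(1,0)}\Phi$. At the two remaining points of $Z$, let $k_1(I)$ and $k_2(I)$ be the normalised restrictions of $\nu_1$ to $X_I$ and of $\nu_2$ to $Y_I$. We use the zero measure if the set is null. By (R1), $(k_1,k_2)$ is an arrow $\Theta\to L_1\Phi$. So (L3) gives
\[
(\nu^N_1,\nu^N_2):=(k_1^\sharp P,k_2^\sharp Q)\in L_m\Phi.
\]

Let $W_N=\{0,1\}\cup\{t\in(0,1)\mid2^{-N}<(1-t)/t\le2^N\}$. For $I\in J$, the ratio $\nu_2(Y_I)/\nu_1(X_I)$ is the average of $\ell$ on $X_I$, so it is within a factor $b$ of $\ell$ there. Thus, up to null sets, the density of $\nu^N_j$ with respect to $\nu_j$ lies in $[b^{-3},b^{-1}]$ on $w_j^{-1}(W_N)$ and vanishes elsewhere, for $j=1,2$.

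Passing from $N$ to $N+1$ replaces $b$ by $b^{1/4}$, and $b^{-1}\le b^{-3/4}$. The sets $W_N$ increase to $[0,1]$. Hence $\nu^N_j$ increases to $\nu_j$, and (R3) gives $(\nu_1,\nu_2)\in L_m\Phi$.
\end{proof}

\subsection{The Greatest Lifting}

\begin{theorem}\label{thm:greatest}
Let $(C_m)$ be one of $\DP$, $\sF$, $\sR$, or the symmetrisation of one of them. Let $L$ be an $M$-graded lifting such that $L_m\Eq_Z=\G^{C_m}\Eq_Z$ for all $m$ and all finite $Z$. Then $L_m\Phi\subseteq\G^{C_m}\Phi$ for all $m$ and $\Phi$. If $L$ is regular, equality holds.
\end{theorem}

\begin{proof}
Let $(D_m)$ be the family before symmetrisation, and let $(\nu_1,\nu_2)\in L_m\Phi$. By (L3), for every $n\in M$,
\begin{equation}\label{eq:cont}
(k_1,k_2)\colon\Phi\to\G^{\overline{D_n}}\Eq_1\quad\text{implies}\quad(k_1^\sharp\nu_1,k_2^\sharp\nu_2)\in\G^{D_{mn}}\Eq_1.
\end{equation}
We deduce from \eqref{eq:cont} alone that $\Lambda=\Lambda_\Phi(\nu_1,\nu_2)\in D_m$. In the symmetrised case, the same argument with the sides exchanged gives $\Lambda\in D_m^\op$. The last claim then follows from Theorem~\ref{thm:least}. Recall that $\Lambda(a,b)[\psi]=\psi(a,b)$ for $a,b\in\G1$.

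\emph{The families $\DP$ and $\sF$.} Take a test $(A,B)$ and $0<\zeta<1$. Put
\[
k_1=\zeta+(1-\zeta)1_A,\qquad k_2=\zeta(1-\zeta)1_B.
\]
On $\Phi$ we have $k_2(y)\le k_1(x)\le k_2(y)/\zeta+\zeta$. So $(k_1,k_2)$ is an arrow of class $\overline{\DP_{1/\zeta,\zeta}}$. For $\DP$ and $m=(\gamma,\delta)$, implication \eqref{eq:cont} gives
\[
(1-\zeta)\nu_1(A)\le\gamma(1-\zeta)\nu_2(B)+\delta+\zeta.
\]
For $\sF$ and $m=E$, use $n=E_{1/\zeta,\zeta}$ and \eqref{eq:DPF}. Since $(mn)[h_{\gamma/\zeta}]=\zeta+(1-\zeta)E[h_\gamma]$, we get the same inequality with $\delta=E[h_\gamma]$, for every $\gamma>0$. Let $\zeta\to0$ and apply Corollary~\ref{cor:basic}(i).

\emph{The family $\sR$.} Let $m=(\xi,\rho)$, and fix $\alpha\in S$, $R>0$ and $0<\tau<1$. Put $K=\log(1/\tau)$ and
\[
\theta(t)=\max\Bigl(\tau,\min\Bigl(1,\frac{t}{R(1-t)}\Bigr)\Bigr),\qquad\theta(1)=1.
\]
The functions $f=\theta(w_1)$ and $g=\theta(w_2)$ satisfy $\tau\le f(x)\le g(y)\le1$ on $\Phi$. For $\lambda>0$, define
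\[
k_1=e^{-\lambda(\alpha-1)^2}f^{\alpha-1},\qquad k_2=e^{-\lambda\alpha^2}g^\alpha.
\]
For $(x,y)\in\Phi$ and $\beta>1$, we have
\begin{align*}
\log H_\beta(k_1(x),k_2(y))
&=\lambda\beta(\beta-1)-\lambda(\beta-\alpha)^2\\
&\qquad+\beta(\alpha-1)\log f(x)-\alpha(\beta-1)\log g(y)\\
&\le\lambda\beta(\beta-1)-\lambda(\beta-\alpha)^2+K(\beta-\alpha)_+\\
&\le(\lambda+\zeta_\lambda)\beta(\beta-1),
\end{align*}
where $\zeta_\lambda=K^2/(4\lambda\alpha(\alpha-1))$. The last step is clear for $\beta\le\alpha$. For $\beta>\alpha$ it uses $Kz-\lambda z^2\le K^2/(4\lambda)$.

For large $\lambda$ we also have $k_2(y)\le k_1(x)$, so $H_\beta(k_2(y),k_1(x))\le1$. Thus $(k_1,k_2)$ is an arrow of class $\overline{\sR_{0,\lambda+\zeta_\lambda}}$.

Put $U=\int f^{\alpha-1}d\nu_1$, $V=\int g^\alpha d\nu_2$ and $B=e^{(\alpha-1)(\xi+\rho\alpha)}$. Apply \eqref{eq:cont} at the order $\alpha$. The factor $e^{\lambda\alpha(\alpha-1)}$ appears on both sides and cancels, which leaves
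\[
U^\alpha\le e^{\zeta_\lambda\alpha(\alpha-1)}B\,V^{\alpha-1}.
\]
Let $\lambda\to\infty$, and then let $\tau\to0$ using bounded convergence. We obtain $U^\alpha\le BV^{\alpha-1}$ for $\tau=0$. In that case $(1-t)\theta(t)\le t/R$, so \eqref{eq:marg} gives $V\le U/R$. Hence
\[
\int t\min\Bigl(R,\frac t{1-t}\Bigr)^{\alpha-1}d\Lambda=R^{\alpha-1}U\le B.
\]
Letting $R\to\infty$ gives $\Lambda[H_\alpha]\le B$. Since $\alpha\in S$ was arbitrary, $\Lambda\in\sR_{\xi,\rho}$.
\end{proof}

The codensity construction of \cite{SK}, applied to a privacy grading, relates $\nu_1$ and $\nu_2$ at grade $m$ when every arrow $(k_1,k_2)\colon\Phi\to\G^{C_n}\Eq_Z$ satisfies $(k_1^\sharp\nu_1,k_2^\sharp\nu_2)\in\G^{C_{mn}}\Eq_Z$. Here $n$ and the measurable space $Z$ are arbitrary. This relation contains $\G^{C_m}\Phi$ by (L3), and its members satisfy \eqref{eq:cont}. So the proof above gives the following.

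\begin{corollary}\label{cor:cod}
For the gradings of Theorem~\ref{thm:greatest}, the codensity lifting equals $\G^{C_m}$. In particular, for R\'enyi and concentrated differential privacy it is given by \eqref{eq:renyi}.
\end{corollary}

For $\DP$, this identification goes back to \cite{Sato,SK}. It does not hold for every grading. Take total variation, $C_\delta=\overline{\DP_{1,\delta}}$, graded by $\delta$ alone, and let $\Phi$ be $\le$ on $\{0,1\}$. For an arrow of grade $\delta'$, the triangle inequality bounds the distance from $k_1(1)$ to $k_2(0)$ by $\min(1,3\delta')\le2/3+\delta'$. So the codensity lifting relates $\dirac_1$ to $\dirac_0$ at grade $2/3$. The test $(\{1\},\{1\})$ shows that our lifting needs grade $1$.

\section{The Continuous apRHL with Privacy Classes}

We use the language pWHILE and its semantics from \cite[Section 3.1]{Sato}. A command $c$ denotes a kernel $\sem c$ on the space of memories. Sequencing is Kleisli composition, and a loop is the supremum of its finite unfoldings.

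\subsection{Judgements and Proof Rules}\label{sec:rules}

We write $\models c_1\sim_Cc_2\colon\Psi\Rightarrow\Phi$ when $(\sem{c_1},\sem{c_2})$ is an arrow $\Psi\to\G^C\Phi$. Assertions are arbitrary relations on memories. For $C=\overline{\DP_{\gamma,\delta}}$, this is validity in \cite{Sato}. We give the rules that involve the new results; we make no claim of completeness.

\begin{description}
\item[{[seq]}] Suppose that every finite $(C_1,\dots,C_n)$-chain has class $D$, and that $\models c^i_1\sim_{C_i}c^i_2\colon\Phi_{i-1}\Rightarrow\Phi_i$ for each $i$. Then
\[
\models c^1_1;\dots;c^n_1\sim_Dc^1_2;\dots;c^n_2\colon\Phi_0\Rightarrow\Phi_n.
\]
If all the commands are lossless, the law is needed only for lossless finite chains.

\item[{[rand]}] Suppose that for each $(s_1,s_2)\in\Psi$,
\[
(\sem{d_1}s_1,\sem{d_2}s_2)\in\G^C\{(a,b)\mid(s_1[x_1:=a],s_2[x_2:=b])\in\Phi\}.
\]
Then $\models x_1\xleftarrow{\$}d_1\sim_Cx_2\xleftarrow{\$}d_2\colon\Psi\Rightarrow\Phi$.

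\item[{[frame]}] Suppose that $\models c_1\sim_Cc_2\colon\Psi\Rightarrow\Phi$. Suppose also that from each pair in $\Theta$, the two outputs are carried by measurable sets $A_0,B_0$ with $A_0\times B_0\subseteq\Theta$. Then $\models c_1\sim_Cc_2\colon\Psi\wedge\Theta\Rightarrow\Phi\wedge\Theta$.

\item[{[while]}] Let $(C_m)$ be a privacy grading. Let $(\Theta_m)_{m\in M}$ be assertions that imply $b_1\langle1\rangle=b_2\langle2\rangle$, and let $\Theta$ be their union. Suppose that for each $m$ and each $(s_1,s_2)\in\Theta_m$ with true guards, there are $a,m'\in M$ such that
\[
am'\le m\quad\text{and}\quad(\sem{c_1}s_1,\sem{c_2}s_2)\in\G^{C_a}\Theta_{m'}.
\]
Then, for every $m$,
\[
\models\mathtt{while}\ b_1\ \mathtt{do}\ c_1\sim_{C_m}\mathtt{while}\ b_2\ \mathtt{do}\ c_2\colon\Theta_m\Rightarrow\Theta\wedge\neg b_1\langle1\rangle.
\]
\end{description}

In [while], $m$ is the remaining budget. The cost $a$ may depend on the current memories, and the number of iterations need not be bounded. The rule is a relational form of a privacy filter \cite{RRUV,Regehr}.

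\subsection{Soundness}

\begin{proposition}\label{prop:sound}
The four rules are sound.
\end{proposition}

The rule [seq] is Theorem~\ref{thm:transfer}. The others follow from functoriality, (L3) and regularity; see the appendix.

\subsection{Mechanisms}

For $m\ge0$, let $N_m=\Lambda(\mathcal N(0,1),\mathcal N(\sqrt m,1))$. The class $\sF_{N_m}$ is $\sqrt m$-Gaussian differential privacy, and $N_mN_{m'}=N_{m+m'}$ \cite{DRS}. So $(\sF_{N_m})_{m\ge0}$ is a privacy grading. For $z,a\ge0$ and $|e_1-e_2|\le z+a$, we have
\begin{equation}\label{eq:gauss}
\bigl(\mathcal N(e_1,\sigma^2),\mathcal N(e_2,\sigma^2)\bigr)\in\G^{\sF_{N_{a^2/\sigma^2}}}\{(x,y)\mid|x-y|\le z\}.
\end{equation}
Indeed, choose $t$ with $|t|\le z$ and $|e_1+t-e_2|\le a$. Then $\mathcal N(e_1+t,\sigma^2)$ and $\mathcal N(e_2,\sigma^2)$ are related at equality with this grade. Apply functoriality to the maps $x\mapsto x-t$ and $y\mapsto y$.

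\section{An Example: Noisy Contractive Iteration}

Consider the following program with input $d$ and output $x$:
\[
x\leftarrow0;\ j\leftarrow0;\ \mathtt{while}\ j<n\ \mathtt{do}\ \{x\xleftarrow{\$}\mathtt{Gauss}_\sigma(F(x,d));\ j\leftarrow j+1\}.
\]
Assume that $|F(x,d)-F(x',d')|\le\kappa|x-x'|+s$ for adjacent $d,d'$, where $0<\kappa<1$. Noisy gradient descent on smooth, strongly convex losses has this form. We derive the tight bound of Bok, Su and Altschuler \cite{BSA}, whose proof refines the shifts of \cite{FMTT}. The bound is theirs. We include it because it needs lossless composition of grades at assertions other than equality.

\paragraph{Formal proof.}
Put
\[
a_j=s\,\frac{1+\kappa}{1+\kappa^n}\,\kappa^{n-j},\qquad z_0=0,\qquad z_j=\kappa z_{j-1}+s-a_j\quad(1\le j\le n).
\]
Then $\kappa^{n-j}z_j=\sum_{i\le j}\kappa^{n-i}(s-a_i)$, and this sum vanishes for $j=n$. Since $s-a_i$ is nonincreasing in $i$, all $z_j$ are nonnegative.

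Let $\Theta_m$ state that the inputs are adjacent, that both counters have the same value $j\in\{0,\dots,n\}$, and that
\[
|x\langle1\rangle-x\langle2\rangle|\le z_j,\qquad m\ge\sigma^{-2}\sum_{i>j}a_i^2.
\]
If $j<n$, the two means differ by at most $\kappa z_j+s=z_{j+1}+a_{j+1}$. So \eqref{eq:gauss} and [rand] give the premise of [while] with cost $a_{j+1}^2/\sigma^2$. On exit $j=n$, and hence $x\langle1\rangle=x\langle2\rangle$. The output is therefore $\mu$-Gaussian differentially private, where
\[
\mu^2=\frac1{\sigma^2}\sum_{j=1}^na_j^2=\frac{s^2}{\sigma^2}\cdot\frac{1+\kappa}{1-\kappa}\cdot\frac{1-\kappa^n}{1+\kappa^n}.
\]
For $F(x,d)=\kappa x+sd$ with $d\in\{0,1\}$, the outputs are Gaussian and attain this value.

\appendix
\section{Appendix}

\subsection{Proofs in Section \ref{sec:classes}}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Necessity is clear. Suppose that $\omega\notin C$. Then no $\omega'\in C$ satisfies $\omega\preceq\omega'$. So the open sets $\{\omega'\mid\omega'[\psi]<\omega[\psi]\}$, for $\psi\in\cF$, cover the compact set $C$. Choose $\psi_1,\dots,\psi_k$ that give a finite subcover.

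The compact convex set $\{(\omega'[\psi_j]-\omega[\psi_j])_j\mid\omega'\in C\}$ misses the closed orthant $[0,\infty)^k$. Strict separation gives $a_1,\dots,a_k\ge0$ such that $\psi=\sum_ja_j\psi_j$ satisfies $\sigma_C(\psi)<\omega[\psi]$.
\end{proof}

\subsection{Proofs in Section \ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:graded}(iii)]
The three families are monotone. The law for $\DP$ is in \cite{Sato}. For the other two, let $P,Q$ be measures on a finite space $Z$, and let $k_1,k_2$ be kernels into a finite space. Put $\omega_z=\Lambda(k_1(z),k_2(z))$. Subadditivity and \eqref{eq:finite} give
\begin{equation}\label{eq:sub}
\Lambda(k_1^\sharp P,k_2^\sharp Q)[\psi]\le\sum_z\int\psi\bigl(P(z)t,Q(z)(1-t)\bigr)\,\omega_z(dt)
\end{equation}
for $\psi\in\cF$, and hence also for $\psi=H_\beta$.

For $H_\beta$, the right side is $\sum_zH_\beta(P(z),Q(z))\,\omega_z[H_\beta]$. So the bounds multiply, which is the law for $\sR$.

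For $\sF$, note that $\omega\in\sF_E$ implies $\omega[(ap-bq)_+]\le E[(ap-bq)_+]$ for all $a,b\ge0$. Suppose that $\Lambda(P,Q)\in\sF_E$ and that every $\omega_z$ lies in $\sF_{E'}$. In \eqref{eq:sub} with $\psi=h_\gamma$, we may first replace each $\omega_z$ by $E'$. We then exchange the sum and the integral, and replace $\Lambda(P,Q)$ by $E$. The resulting bound is $(EE')[h_\gamma]$.

Finally, exchanging the two sides of a chain shows that $(C_m^\op)$ is a privacy grading whenever $(C_m)$ is. Hence so is their intersection.
\end{proof}

\subsection{Proofs in Section \ref{sec:least}}

\begin{lemma}\label{lem:reg}
For every privacy class $C$, the assignment $\G^C$ is a functor and satisfies the conditions in (R1), (R2) and (R3).
\end{lemma}

\begin{proof}
Precomposition with an arrow $\Phi\to\Psi$ turns an admissible pair for $\Psi$ into one for $\Phi$. By Proposition~\ref{prop:dual}, taking image measures along the arrow lowers the loss measure. This gives functoriality. Condition (R1) is Corollary~\ref{cor:basic}(iv).

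For (R2), let $(A,B)$ be a test for $\Phi'=\Phi\cap(A_0\times B_0)$. Then $(A\cap A_0,\,B\cup(Y\setminus B_0))$ is a test for $\Phi$, and it differs from $(A,B)$ by null sets. So a function $w$ that satisfies Lemma~\ref{lem:w} for $\Phi$ also does so for $\Phi'$. The loss measure is therefore unchanged.

For (R3), let $(\nu^N_1,\nu^N_2)\in\G^C\Phi$ increase to $(\nu_1,\nu_2)$. The convergence is in total variation. Every $\psi$-admissible pair is bounded, so
\[
\int u\,d\nu_1+\int v\,d\nu_2=\lim_N\Bigl(\int u\,d\nu^N_1+\int v\,d\nu^N_2\Bigr)\le\sigma_C(\psi).
\]
Proposition~\ref{prop:dual} and Lemma~\ref{lem:sep} give $(\nu_1,\nu_2)\in\G^C\Phi$.
\end{proof}

\subsection{Proofs for Section \ref{sec:rules}}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
The rule [seq] is Theorem~\ref{thm:transfer}. The rule [rand] is functoriality for the maps $a\mapsto s_1[x_1:=a]$ and $b\mapsto s_2[x_2:=b]$. The rule [frame] is (R2), followed by functoriality for the inclusion $\Phi\cap(A_0\times B_0)\subseteq\Phi\cap\Theta$.

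For [while], put $\Xi=\Theta\wedge\neg b_1\langle1\rangle$. We show by induction on $N$, for all $m$ at once, that the $N$-th unfoldings form an arrow $\Theta_m\to\G^{C_m}\Xi$. Take a pair of memories in $\Theta_m$.

If the guards are false, the outputs are Dirac measures related by $\Xi$, with loss measure $\iota\in C_m$. If the guards are true and $N=0$, both outputs are zero, and $0\preceq\iota$.

If the guards are true and $N>0$, take $a$ and $m'$ from the premise. By the induction hypothesis, the $(N-1)$-th unfoldings form an arrow $\Theta_{m'}\to\G^{C_{m'}}\Xi$. By (L3), the outputs lie in $\G^{C_{am'}}\Xi\subseteq\G^{C_m}\Xi$. Condition (R3) now gives the claim for the loops.
\end{proof}

\end{document}
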